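# Error Bounds for Sparse Reduced-Rank Multinomial Logistic Regression: Counterexamples and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse reduced-rank multinomial logistic regression selects predictors and reduces dimension in a single fit. The main theorem of Wen et al. (2023) asserts that their algorithm for this model approaches the true coefficient matrix geometrically, up to statistical error, from any starting point. We show that this theorem is false as stated, so it cannot be proved at full strength. It already fails with two predictors, two classes, and the default initialization. We then give a short proof of a corrected theorem for the same algorithm. The correction adds conditions on the sample size, the sparsity constraint, and the rank constraint, and examples show that neither of the last two can be dropped. We also prove their bound for the global minimizer under its original hypotheses.

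**Keywords:** multinomial logistic regression • reduced-rank regression • variable selection • majorization-minimization

## 1. Introduction

Multinomial logistic regression is a standard way to relate a categorical response to a set of predictors. When the predictors are numerous, it is natural to require the coefficient matrix to have low rank and few nonzero rows. Wen et al. (2023) call this sparse reduced-rank multinomial logistic regression (SRRMLR) and fit it by a majorize alternating iterative (MAI) algorithm. Their Theorem 1 bounds the error of the global minimizer. Their main result, Theorem 2, bounds the error of every iterate. In this paper, we ask what can be proved about these two errors by an elementary argument.

### 1.1. Main Contributions

We make three contributions. First, we disprove Theorem 2 of Wen et al. (2023). In a binary problem satisfying all its hypotheses, the algorithm never selects the true predictor, with probability tending to one.

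Second, we prove a corrected theorem without changing the algorithm. Its hypotheses are stronger than the published ones. Its bound has no inner-loop term, no factor of the rank, and explicit constants. The proof needs neither a convergence rate for the inner loop nor any property of a global minimizer. We show only that the inner loop keeps the error bounded, and we obtain the outer contraction from one identity.

Third, we give a short proof of their Theorem 1.

### 1.2. Literature Review

The inner loop of MAI is the algorithm that Wen et al. (2022) study for linear reduced-rank regression. It descends from the method of Huang et al. (2018) and is close to hard thresholding pursuit (Foucart 2011). Our comparison of missed rows with falsely selected rows comes from that line of work. The quadratic majorization goes back to Böhning (1992), and She et al. (2021) study the statistical error of surrogate iterates in general.

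Hard thresholding can have nonoptimal fixed points (Beck and Eldar 2013), and we use both of the usual remedies. One is to enlarge the sparsity level (Jain et al. 2014). Our estimate for that case is the relative concavity calculation of Liu and Barber (2020). The other is to start near the target (Barber and Ha 2018), where the rank constraint has only a second-order effect (see also Wei et al. 2016). Deriving restricted isometry from restricted orthogonality follows Bandeira et al. (2013). The proof of Theorem 1 and the truncation argument behind Remark 1 follow the approach of Bickel et al. (2009) and Negahban et al. (2012).

Every estimate we borrow is proved below. We have not examined the proofs of the two theorems in the online appendix of Wen et al. (2023), so we neither locate the faulty step nor compare proofs line by line. The counterexamples depend only on the published statement and algorithm.

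### 1.3. Organization

Section 2 recalls the model and algorithm. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The remaining proofs are in the appendix.

## 2. Method and Algorithm

Table 1 collects the notation. An unmarked norm is the Frobenius or Euclidean norm, and $\langle\cdot,\cdot\rangle$ is its inner product.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $n,p,q$ | Numbers of observations, predictors, and classes |
| $X$ | Fixed $n\times p$ design with rows $x_i^\top$ and columns of norm $\sqrt n$ |
| $\Phi,\ G$ | $X/\sqrt n$ and $\Phi^\top\Phi$ |
| $\operatorname{supp}(C)$ | Set of nonzero rows of $C$ |
| $C_A$ | $C$ with the rows outside $A$ set to zero |
| $G_{AB}$ | Submatrix of $G$ with rows $A$ and columns $B$ |
| $C^*,\ C^{*+}$ | True $p\times(q-1)$ coefficient matrix and its pseudoinverse |
| $A^*,s^*,r^*$ | Support, support size, and rank of $C^*$ |
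| $\beta,\ \sigma$ | Smallest nonzero row norm and singular value of $C^*$ ($\infty$ if $C^*=0$) |

### 2.1. SRRMLR

For $z=(z_2,\dots,z_q)$, put $z_1=0$ and $\pi_j(z)=e^{z_j}/\sum_{l=1}^q e^{z_l}$. Let $P^C$ be the $n\times q$ matrix with rows $\pi(C^\top x_i)$. The response matrix $Y$ has independent one-hot rows and mean $P^{C^*}$. A tilde removes the first class, called the pivot.

Fix positive integers $r$ and $s$ with $r^*\le r\le q-1$ and $s^*\le s\le p$. The SRRMLR problem is

$$\min_C\ L(C)=-\frac1n\sum_{i,j}Y_{ij}\log P^C_{ij}\quad\text{s.t.}\quad \operatorname{rank}(C)\le r,\quad |\operatorname{supp}(C)|\le s.\tag{1}$$

Write $\mathcal B(h)$ for the set of feasible $C$ with $\|C-C^*\|\le h$.

### 2.2. Majorize Alternating Iterative Algorithm

At outer step $m$, MAI replaces $L$ by a least squares surrogate with working response $M$ and runs an active set iteration on it. The following combines Algorithms 1 and 2 of Wen et al. (2023).

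**Algorithm 1** (MAI). Start from a feasible $C^0$, by default zero. For $m=0,1,\dots$, set

$$M=XC^m+2(\tilde Y-\tilde P^{C^m}),\qquad C^{m,0}=C^m,\qquad A^0=\operatorname{supp}(C^m).$$

For $k=0,1,\dots$, perform the following *pass*.

1. Let $\bar C$ minimize $\|M-XC\|$ subject to $\operatorname{supp}(C)\subseteq A^k$.
2. Let $V$ consist of $r$ leading orthonormal right singular vectors of $X\bar C$. Set $C^{m,k+1}=\bar CVV^\top$.
3. Set $B=\bar CV$ and $\Gamma=X^\top(M-X\bar C)V/n$. Let $A^{k+1}$ index the $s$ rows of $B+\Gamma$ with largest norm.

A stopping rule chooses some $k\ge1$ and sets $C^{m+1}=C^{m,k}$.

Ties are broken arbitrarily. The recursion defines $C^{m,k}$ for every $k$, whichever iterate the stopping rule chooses.

## 3. Theoretical Properties

### 3.1. Preliminaries

The first three conditions are those of Wen et al. (2023). We need the third only at the design points, and only for Theorem 1.

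**Condition 3.1.** *For $|A|\le s$, the eigenvalues of $G_{AA}$ lie in $[c_-,c_+]\subset(0,\infty)$.*

**Condition 3.2.** *For disjoint $A,B$ of size at most $s$, $\|G_{AB}\|_{\rm op}\le\theta$.*

**Condition 3.3** (for a matrix $C$). *There is $c_C\in(0,1/4)$ such that $P^C_{ij}(1-P^C_{ij})\ge c_C$ for all $i\le n$ and $j\le q$.*

As in their paper, set

$$\gamma=\frac{\theta(1+\sqrt r)(1+\theta)}{c_-^2}+\frac{(1+\sqrt r)\theta}{c_-}.$$

For a failure probability $\delta\in(0,1)$, define the noise level

$$\epsilon=\sqrt{\frac{2qs}{n}\log\frac{pq}{\delta}}.$$

For $h>0$, let $\lambda=\lambda(h)$ be the largest number such that

$$\langle \tilde P^C-\tilde P^{C^*},X(C-C^*)\rangle\ge\lambda\|X(C-C^*)\|^2\quad\text{for all }C\in\mathcal B(h).\tag{2}$$

This involves no assumption, since Lemma 2 in the appendix shows that always $0<\lambda\le1/2$. Our additional hypothesis is the following.

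**Condition 3.4.** *For some positive $h\ge2\|C^0-C^*\|$, with $\lambda=\lambda(h)$:*

*(i) $\epsilon\le\lambda h/20$;*

*(ii) either $\beta>40h$, or $s\ge16s^*/\lambda^2$ and each inner loop is run until a pass leaves the active set unchanged;*

*(iii) either $\sigma\ge2000h/\lambda$, or $r=q-1$.*

Part (i) is a sample size requirement. Parts (ii) and (iii) ask, for each constraint in (1), that the start be good or the constraint be loose. The constants are not optimized.

**Remark 1.** The curvature $\lambda$ need not deteriorate as $s$ grows. Suppose that $\gamma<1$ and that $n^{-1}\sum_i\|D^\top x_i\|^4\le\nu\|D\|^4$ whenever $|\operatorname{supp}(D)|\le2s$. Appendix A.5 shows that

$$\lambda\ge\frac1{2q^2}\exp\{-10\sqrt\nu\,(h+\|C^*\|)\}.\tag{3}$$

### 3.2. Main Results

We begin with the global minimizer. For a constant $\bar c$, let $\Lambda(s)$ be the set of $C$ whose support $A$ has size at most $s$ and satisfies $\|(C-C^*)_{A^c}\|\le\bar c\,\|(C-C^*)_A\|$.

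**Theorem 1** (Error of the Global Minimizer). *Under Conditions 3.1 and 3.2, the following holds with probability at least $1-\delta$. If $\hat C\in\Lambda(s)$ solves (1), Condition 3.3 holds for $C^*$ and $\hat C$, and $\tilde c=\min\{c_{C^*},c_{\hat C}\}\ge\bar c\theta/(4c_-)$, then*

$$\|\hat C-C^*\|\le\frac{2(1+\bar c^2)}{\tilde c^{\,2}(1-4\tilde c)^2c_-}\,\epsilon.$$

This gives the rate $\{rqs\log(pq/\delta)/n\}^{1/2}$ of Wen et al. (2023, Theorem 1). They call the constant absolute, but it must depend on the constants in the conditions. In an intercept-only binary model with success probability $P$, the error has order $\{nP(1-P)\}^{-1/2}$.

We turn to the iterates. Their Theorem 2 assumes only Conditions 3.1 and 3.2 and $0<\gamma<1$. It asserts that, for some positive constants $\alpha,c_1,c_2,c_3$ and with probability at least $1-(pq)^{-\alpha}$,

$$\|C^{m,k}-C^*\|\le c_1\sqrt r\,\gamma^k\|C^*\|_{\rm op}+c_2\{1-2\zeta(1-\zeta)\}^m r\|C^0-C^*\|+c_3r\sqrt{\frac{qs\log(pq)}n},\tag{4}$$

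where

$$\zeta=\inf_{C\in\mathcal B(h_0)}\min_{i,j}\tilde P^C_{ij},\qquad h_0=\frac{2c_+}{c_-}\big(\|C^0-C^*\|+20\alpha pq\big).$$

**Proposition 1** (Failure of the Published Bound). *Let $p=q=2$, $r=s=1$, $C^*=(20,0)^\top$, and $C^0=0$. For every $n$ divisible by $101$, there is a design satisfying Conditions 3.1 and 3.2 with $0<\gamma<1$ such that, for any stopping rule,*

$$\Pr\big(\|C^{m,k}-C^*\|\ge20\text{ for all }m,k\big)\ge1-e^{-n/30}.$$

*The quantities $c_\pm,\theta,\gamma,\zeta$ do not depend on $n$. Hence (4) fails for every choice of $\alpha,c_1,c_2,c_3$ independent of $n,m,k$.*

Condition 3.4 restores geometric convergence.

**Theorem 2** (Corrected Bound at Each Iteration). *Suppose that Conditions 3.1, 3.2, and 3.4 hold and that $\gamma<1$. With probability at least $1-\delta$, all iterates of Algorithm 1 satisfy*

$$\|C^{m,k}-C^*\|\le260\,(1-\lambda/2)^m\|C^0-C^*\|+2000\,\epsilon/\lambda.\tag{5}$$

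Under the first alternatives in (ii) and (iii), the theorem covers every $r\ge r^*$, every $s\ge s^*$, and every stopping rule. Under the second alternatives, it needs no lower bound on the signal and allows $C^0=0$.

To compare (5) with (4), let $\bar\zeta$ be defined like $\zeta$ but with the minimum over all $q$ classes. We include the pivot because a small pivot probability also reduces the curvature.

**Corollary 1** (Published Form and Support Recovery). *Take $\delta=(pq)^{-\alpha}$ in Theorem 2. On the same event:*

*(a) If $h\le h_0-4q$, then (4) holds with $\bar\zeta$ in place of $\zeta$, without the factors of $r$, and with $c_1=0$, $c_2=260$, $c_3=2000\sqrt{2(1+\alpha)}/\lambda$.*

*(b) If $m\ge(2/\lambda)\log(\lambda\|C^0-C^*\|/\epsilon)$, then $\|C^{m,k}-C^*\|\le2260\,\epsilon/\lambda$. If also $\beta>2260\,\epsilon/\lambda$, then $\operatorname{supp}(C^{m,k})\supseteq A^*$, with equality when $s=s^*$.*

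## 4. Counterexamples

### 4.1. A Wrong Support: Proof of Proposition 1

Let the first column of $X$ equal $10$ in $n/101$ rows and $1/10$ in the others. Let the second column be $\mathbf 1$. Both columns have norm $\sqrt n$, and

$$c_\pm=1,\qquad \theta=\frac1n\sum_i x_{i1}=\frac{20}{101}<\frac15,\qquad \gamma=4\theta+2\theta^2<0.88.$$

The design has the same two distinct rows for every $n$, so $\zeta\in(0,1)$ does not depend on $n$.

Write $y=\tilde Y$ and $\psi(t)=1/(1+e^{-t})$. Each $y_i$ has mean at least $\psi(2)>0.88$. By Hoeffding's inequality, the average $\bar y$ is at least $3/4$ with probability at least $1-e^{-n/30}$. We work on this event.

Suppose that $C^m=(0,b)^\top$ with $b\ge0$. Then $M=(b-2\psi(b))\mathbf 1+2y$. Because $b-2\psi(b)$ is increasing, the average $\mu$ of the entries of $M$ satisfies

$$\mu\ge-1+2\bar y\ge1/2.$$

Here $V=\pm1$, and the initial active set is $\emptyset$ or $\{2\}$.

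- If the active set is $\emptyset$, then $b=0$, the pass returns zero, and $M$ has entries $\pm1$. Thus $|\Gamma_1|\le\theta<\mu=|\Gamma_2|$.
- If the active set is $\{2\}$, the pass returns $(0,\mu)^\top$, with residual $2(y-\bar y\mathbf 1)$. Thus $|\Gamma_1|\le2\theta<\mu=|B_2|$.

In both cases the next active set is $\{2\}$. By induction, every iterate has first coordinate zero and therefore has error at least $20$. The right side of (4) tends to zero as $n,m,k\to\infty$. ∎

**Remark 2.** Solving the surrogate problem exactly would not help. Since $|X_{\cdot1}^\top M|/n\le\theta(\mu+2)<\mu$, the point $(0,\mu)^\top$ already minimizes $\|M-XC\|$ over all feasible $C$. The example also contradicts Corollary 1 of Wen et al. (2023). With $h=40$ and $n$ large, it satisfies parts (i) and (iii) of Condition 3.4, so part (ii) cannot be dropped.

### 4.2. A Wrong Singular Subspace

Step 3 of a pass sees the residual only through $V$. It can therefore miss a signal orthogonal to $V$, however large $s$ is.

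Let $q=3$, $r=1$, and $p=s+1$. Let $O$ be an $s\times s$ orthogonal matrix with first column $\mathbf 1/\sqrt s$. Take the design points

$$x=\big(\xi_1,\ O(1,\xi_2,\dots,\xi_s)^\top\big),$$

with each $\xi\in\{\pm1\}^s$ used equally often. Then $G=I$, so we may take $c_\pm=1$ and any small $\theta>0$. The vector $w=(0,1,\dots,1)^\top/\sqrt s$ satisfies $Xw=\mathbf 1$. Set

$$C^*=e_1(1,-1),\qquad C^0=(\log\cosh1)\,w\,(1,1).$$

Direct substitution gives $2(\tilde P^{C^*}-\tilde P^{C^0})=\kappa XC^*$, where $\kappa=2\sinh1/(1+2\cosh1)$.

First replace $\tilde Y$ by its mean, so that $M=X(C^0+\kappa C^*)$. The pass from $A=\{2,\dots,p\}$ gives

$$\bar C=C^0,\qquad V=\pm(1,1)^\top/\sqrt2,\qquad \Gamma=\kappa C^*V=0.$$

Every row of $B$ in $A$ is nonzero, so the pass returns $C^0$ and $A$.

The leading singular value is simple and the selection is strict. Near this point, a pass therefore keeps $A$, and its output is a continuous function of $(C^m,X^\top\tilde Y/n)$ that does not depend on $n$. Now restore the random labels. By the law of large numbers, for each fixed $m$, all passes through outer step $m$ keep $A$ with probability tending to one. On that event $\|C^{m,k}-C^*\|\ge\sqrt2$ for all $k$. Taking $m,k$ large and then $n\to\infty$ violates both (4) and (5).

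For independent signs $\xi_j$ and vectors $a_j$, expansion gives $\mathbb E\|a_0+\sum_j\xi_ja_j\|^4\le3(\sum_{j\ge0}\|a_j\|^2)^2$. Thus Remark 1 applies with $\nu=3$. For $h=2\|C^0-C^*\|$, it bounds $\lambda$ below independently of $s$ and $n$. Parts (i) and (ii) of Condition 3.4 therefore hold for large $s$ and then large $n$, so part (iii) cannot be dropped.

## 5. Discussion

The condition $\gamma<1$ makes the design nearly orthogonal, but it does not exclude wrong fixed points of MAI. Each of the two constraints can create one. They correspond to the last two terms of identity (A.5) below, which Condition 3.4 controls.

Theorem 2 has two limitations. When $r<q-1$, it needs a good starting value, so it does not justify the default $C^0=0$ for nonzero $C^*$. Under the second alternative in (ii), it bounds every iterate produced but does not assert that each inner loop terminates.

## Appendix A. Proofs of Theorems

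### A.1. Three Elementary Lemmas

**Lemma 1.** *With probability at least $1-\delta$, $\|(X^\top(\tilde Y-\tilde P^{C^*}))_T\|/n\le\epsilon$ for all $|T|\le2s$.*

*Proof.* Each entry of $X^\top(\tilde Y-\tilde P^{C^*})/n$ is a sum of independent centered variables whose squared ranges total at most $1/n$. By Hoeffding's inequality, it exceeds $t$ in absolute value with probability at most $2e^{-2nt^2}$. Take $t^2=\log(pq/\delta)/n$ and a union bound over the $p(q-1)$ entries. ∎

We work on this event from now on.

**Lemma 2.** *The Jacobian $H(z)=\operatorname{diag}(\tilde\pi)-\tilde\pi\tilde\pi^\top$ of $\tilde\pi$ satisfies $q^{-1}\min_j\pi_j(z)\,I\preceq H(z)\preceq I/2$.*

*Proof.* Put $v_1=0$. Then $v^\top Hv$ is the variance of a variable equal to $v_j$ with probability $\pi_j$. It is at most $(\max_jv_j-\min_jv_j)^2/4\le\|v\|^2/2$. It is at least $\min_j\pi_j$ times

$$\min_t\sum_{j=1}^q(v_j-t)^2=\|v\|^2-\frac1q\Big(\sum_{j=2}^qv_j\Big)^2\ge\frac{\|v\|^2}{q}.\qquad∎$$

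Row $i$ of $\tilde P^C-\tilde P^{C^*}$ equals $\bar H_i(C-C^*)^\top x_i$, where $\bar H_i$ averages $H$ over the segment from $C^{*\top}x_i$ to $C^\top x_i$. Since $\mathcal B(h)$ is bounded, $0<\lambda\le1/2$.

**Lemma 3.** *If $\gamma<1$, then $\theta<9/40$, $\theta<c_-/4$, and $\|G_{TT}-I\|_{\rm op}\le2\theta$ for all $|T|\le2s$. In particular,*

$$\tfrac12\|D\|^2\le\|\Phi D\|^2\le\tfrac32\|D\|^2\quad\text{whenever }|\operatorname{supp}(D)|\le2s.\tag{A.1}$$

*Proof.* The diagonal entries of $G$ equal one, so $c_-\le1$ and $1>\gamma\ge(4\theta+2\theta^2)/c_-$. This gives the first two claims.

For $|T|\ge2$, split $T$ uniformly at random into parts $A,B$ whose sizes differ by at most one. Any two indices are separated with the same probability $\rho\ge1/2$. For a vector $v$ supported in $T$, Condition 3.2 gives

$$\rho\,|v^\top(G-I)v|=2\,|\mathbb E\,v_A^\top Gv_B|\le\theta\|v\|^2.\qquad∎$$

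### A.2. Proof of Theorem 1

Let $\Delta=\hat C-C^*$ and $A=\operatorname{supp}(\hat C)$. Each $\log P^C_{ij}$ is concave in $C$, so all class probabilities are at least $\tilde c$ on the segment from $C^*$ to $\hat C$. They sum to one, so $\tilde c\le1/q$. By Taylor's theorem and Lemmas 1 and 2,

$$0\ge L(\hat C)-L(C^*)\ge-\epsilon\|\Delta\|+\tfrac12\tilde c^{\,2}\|\Phi\Delta\|^2.$$

Because $\hat C\in\Lambda(s)$ and $\bar c\theta\le4\tilde cc_-$,

$$\langle\Phi\Delta_A,\Phi\Delta\rangle\ge\|\Phi\Delta_A\|^2-\bar c\theta\|\Delta_A\|^2\ge(1-4\tilde c)\|\Phi\Delta_A\|^2.$$

The Cauchy–Schwarz inequality now gives

$$\|\Phi\Delta\|^2\ge(1-4\tilde c)^2c_-\|\Delta_A\|^2\ge\frac{(1-4\tilde c)^2c_-}{1+\bar c^2}\|\Delta\|^2.$$

Substituting into the first display proves the theorem. ∎

### A.3. Proof of Theorem 2

Put $d_m=\|\Phi(C^m-C^*)\|$ and $u=\sqrt2\,d_m+2\epsilon$. We show that $d_m\le2h/3$ implies

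$$\|C^{m,k}-C^*\|\le150u\ \text{ for all }k,\qquad d_{m+1}\le(1-\lambda/2)d_m+4\epsilon.\tag{A.2}$$

This suffices. By (A.1), $d_0\le\sqrt{3/2}\,\|C^0-C^*\|\le2h/3$. Since $4\epsilon\le\lambda h/5$, the bound $d_m\le2h/3$ persists. Therefore $d_m\le(1-\lambda/2)^md_0+8\epsilon/\lambda$, and the first part of (A.2) gives (5).

**Step 1: The working response.** By (A.1) and Condition 3.4(i), $\|C^m-C^*\|\le u\le h$, so $C^m\in\mathcal B(h)$. Write

$$M=XC^*+\sqrt n\,W+2(\tilde Y-\tilde P^{C^*}).$$

Row $i$ of $\sqrt n\,W$ is $(I-2\bar H_i)(C^m-C^*)^\top x_i$. Lemma 2 gives $(I-2\bar H_i)^2\preceq I-2\bar H_i$, so (2) yields

$$\|W\|\le\sqrt{1-2\lambda}\,d_m\le(1-\lambda)d_m.$$

Set $U=X^\top(M-XC^*)/n$. For $|T|\le2s$ and $D$ supported in $T$, Lemma 1 and (A.1) give

$$\|U_T\|\le u,\qquad \langle U,D\rangle\le\{(1-\lambda)d_m+2\sqrt2\,\epsilon\}\|\Phi D\|.\tag{A.3}$$

**Step 2: The inner loop stays bounded.** Consider a pass with active set $A$, output $C$, and next active set $A^+$. Write

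$$\Delta=C-C^*,\qquad Q=I-VV^\top,\qquad J=A^*\setminus A^+,\qquad K=A^+\setminus A^*.$$

Assume that $\|C^*_{A^c}\|\le40u$. This holds for the first pass because $\|C^m-C^*\|\le u$. We show that $\|\Delta\|\le150u$ and that the assumption carries over to $A^+$.

Let $F=\bar C-C^*_A$. The normal equations read $(GF)_A=(GC^*_{A^c}+U)_A$. Since $\|G_{AA}^{-1}\|_{\rm op}\le\min\{1/c_-,2\}$,

$$\|F\|\le(\theta/c_-)\,40u+2u\le12u.$$

The matrix $\Phi C$ is a best rank-$r$ approximation to $\Phi\bar C$, and $\Phi C^*$ has rank at most $r$. Hence $\|\Phi\Delta\|\le2\|\Phi(\bar C-C^*)\|$, and (A.1) gives

$$\|\Delta\|\le2\sqrt3\,\|F-C^*_{A^c}\|\le2\sqrt3\sqrt{12^2+40^2}\,u\le150u.$$

Next, $B+\Gamma=(C^*+Z)V$, where $Z=(I-G)(F-C^*_{A^c})+U$. Since $|J|\le|K|$, the selection rule gives $\|(C^*+Z)_JV\|\le\|Z_KV\|$. We bound $Z_J$ and $Z_K$ by Lemma 3 and (A.3), using Condition 3.2 for the disjoint sets $K$ and $A^*\setminus A$:

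$$\|C^*_JV\|\le\|Z_J\|+\|Z_K\|\le(24\theta+80\theta+1)u+(24\theta+40\theta+1)u\le39.8u.$$

If $r=q-1$, then $Q=0$. Otherwise, $CQ=0$ and $C^*=C^*C^{*+}C^*$ give

$$C^*Q=-C^*C^{*+}\Delta Q,\tag{A.4}$$

so $\|C^*_JQ\|\le(150h/\sigma)\|C^*_J\|\le\|C^*_J\|/20$ by Condition 3.4(iii). In both cases, $\|C^*_J\|^2=\|C^*_JV\|^2+\|C^*_JQ\|^2$ implies $\|C^*_J\|\le40u$. Induction on the passes proves the first part of (A.2).

**Step 3: The outer loop contracts.** Keep this notation for the pass that outputs $C=C^{m+1}$, and put

$$R=X^\top(M-XC)/n=U-G\Delta.$$

Then $RV=\Gamma$ and $\Gamma_A=0$. The columns of $XC$ are orthogonal to those of $M-X\bar C$ by least squares, and to those of $X\bar C-XC$ by the singular value decomposition. Thus $C^\top R=0$, and

$$d_{m+1}^2=\langle U-R,\Delta\rangle=\langle U,\Delta\rangle+\langle\Gamma,C^*V\rangle+\langle R,C^*Q\rangle.\tag{A.5}$$

We bound each of the last two terms by $\lambda\|\Delta\|^2/8$.

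*The sparsity term.* If $\beta>40h$, then $\|C^*_{A^c}\|\le40u$ forces $A^*\subseteq A$, and the term vanishes. Under the other alternative, $A^+=A$. Each row of $\Gamma$ in $J$ is then no longer than each row of $B$ in $K$, and $|J|\le(s^*/s)|K|$. Since $\|B_K\|=\|\Delta_K\|$ and $\|C^*_J\|=\|\Delta_J\|$,

$$\langle\Gamma,C^*V\rangle\le\|\Gamma_J\|\|C^*_J\|\le\sqrt{s^*/s}\,\|\Delta_K\|\|\Delta_J\|\le\lambda\|\Delta\|^2/8.$$

*The rank term.* This vanishes if $r=q-1$. Otherwise, let $T=\operatorname{supp}(\Delta)$, so that $\|R_T\|\le u+\tfrac32\|\Delta\|\le226h$. By (A.4), $C^*Q=(\Delta-C)C^{*+}\Delta Q$. Using $C^\top R=0$ again,

$$\langle R,C^*Q\rangle=\langle R,\Delta C^{*+}\Delta Q\rangle\le\frac{226h}{\sigma}\|\Delta\|^2\le\lambda\|\Delta\|^2/8.$$

Since $\|\Delta\|^2\le2d_{m+1}^2$, (A.3) and (A.5) give

$$(1-\lambda/2)\,d_{m+1}\le(1-\lambda)d_m+2\sqrt2\,\epsilon.$$

The second part of (A.2) follows from $1-\lambda\le(1-\lambda/2)^2$ and $\lambda\le1/2$. ∎

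### A.4. Proof of Corollary 1

Part (b) follows from (5), because an iterate that misses a row of $A^*$ has error at least $\beta$. For part (a), it suffices to show that $\lambda\ge4\bar\zeta$.

Let $\omega(C)=\max_{i,j,l}\log(P^C_{ij}/P^C_{il})$. This is a seminorm, and

$$e^{-\omega(C)}/q\le\min_{i,j}P^C_{ij}\le e^{-\omega(C)}.$$

For feasible $C$, (A.1) gives $\omega(C)\ge\max_{i,j}|(XC)_{ij}|\ge\|C\|/\sqrt{2q}$.

Let $C\ne0$ maximize $\omega$ on the compact set $\mathcal B(h)$. Convexity of $\omega$ and Lemma 2 give $\lambda\ge e^{-\omega(C)}/q^2$. The matrix $C'=(1+4q/\|C\|)C$ lies in $\mathcal B(h_0)$, and

$$\omega(C')\ge\omega(C)+2\sqrt{2q}\ge\omega(C)+2\log(2q).$$

Hence $\bar\zeta\le e^{-\omega(C)}/(4q^2)\le\lambda/4$. ∎

### A.5. Proof of (3)

Let $C\in\mathcal B(h)$, $\Delta=C-C^*$, and $t=5\sqrt\nu\,(h+\|C^*\|)$. By (A.1) and Markov's inequality, at most a fraction $1/(16\nu)$ of the rows satisfy $\|\Delta^\top x_i\|+\|C^{*\top}x_i\|>t$. By the Cauchy–Schwarz inequality, these rows contribute at most $\|\Delta\|^2/4\le\|\Phi\Delta\|^2/2$ to $\|\Phi\Delta\|^2$. On every other row, Lemma 2 gives $\bar H_i\succeq q^{-2}e^{-2t}I$. Summing over those rows proves (3). ∎

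## References

Bandeira AS, Fickus M, Mixon DG, Wong P (2013) The road to deterministic matrices with the restricted isometry property. *J. Fourier Anal. Appl.* 19(6):1123–1149.

Barber RF, Ha W (2018) Gradient descent with non-convex constraints: Local concavity determines convergence. *Inform. Inference* 7(4):755–806.

Beck A, Eldar YC (2013) Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM J. Optim.* 23(3):1480–1509.

Bickel PJ, Ritov Y, Tsybakov AB (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37(4):1705–1732.

Böhning D (1992) Multinomial logistic regression algorithm. *Ann. Inst. Statist. Math.* 44(1):197–200.

Foucart S (2011) Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49(6):2543–2563.

Huang J, Jiao Y, Liu Y, Lu X (2018) A constructive approach to $L_0$ penalized regression. *J. Machine Learn. Res.* 19(1):403–439.

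Jain P, Tewari A, Kar P (2014) On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inform. Processing Systems* 27.

Liu H, Barber RF (2020) Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inform. Inference* 9(4):899–933.

Negahban SN, Ravikumar P, Wainwright MJ, Yu B (2012) A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27(4):538–557.

She Y, Wang Z, Jin J (2021) Analysis of generalized Bregman surrogate algorithms for nonsmooth nonconvex statistical learning. *Ann. Statist.* 49(6):3434–3459.

Wei K, Cai JF, Chan TF, Leung S (2016) Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM J. Matrix Anal. Appl.* 37(3):1198–1222.

Wen C, Dong R, Wang X, Li W, Zhang H (2022) Simultaneous best subset selection and dimension reduction via primal-dual iterations. Preprint, arXiv:2211.15889.

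Wen C, Li Z, Dong R, Ni Y, Pan W (2023) Simultaneous dimension reduction and variable selection for multinomial logistic regression. *INFORMS J. Comput.* 35(5):1044–1060.
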